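\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\den}{\operatorname{den}}

\begin{document}
\title{The length of the exact values of\\ generalized Pig games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the exact value of a generalized Pig game can be. If the target is $N$ and the probabilities are multiples of $1/m$, its denominator has at most $(N^3/2+O(N^2))\log_2 m$ binary digits. For large $N$ and every prime $m\geq N^7$ we construct a die that attains this bound, and a die with only three faces that attains its order. Thus, for dice depending on $N$ and with probabilities of $O(\log N)$ bits, writing the value as a fraction can take $\Omega(\mathbf{s}\log\mathbf{s})$ bit operations, and writing the values of all $\mathbf{s}$ states can take $\Omega(\mathbf{s}^2\log\mathbf{s})$. We also prove that the longest winning probability in Piglet, which uses a fair coin, has $\Theta(N^2)$ digits, whereas a fixed rational coin that favours tails gives $O(N)$ digits.
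\end{abstract}

\section{Introduction}

In the dice game Pig two players race to 100 points. A turn consists of successive rolls of a die, whose results are added to a turn score. After each roll the player may \emph{hold}, banking this score and passing the die. If a one appears first, the die is passed and the turn score is lost. Piglet is the same game played with a coin: heads give one point, and tails cancel the turn.

Both are instances of the \emph{generalized Pig game} (GPG) of Crocce and Mordecki \cite{CM}. Here the die has faces $0,\dots,n$ with probabilities $p_0,\dots,p_n$, the face $0$ cancels the turn, and the target is an arbitrary integer $N$. For $n\leq N$ the game has $\mathbf{s}=\Theta(N^3)$ states.

One-player versions of Pig were solved by Roters \cite{Roters} and by Haigh and Roters \cite{HR}. Neller and Presser \cite{NP} introduced Piglet and solved the two-player games numerically. Crocce and Mordecki \cite{CM} gave a backward algorithm that finds the values of all states of a GPG exactly, with a bound of $O(\mathbf{s}\log\mathbf{s})$ steps. They count an arithmetic operation as one step, and point out that a finer analysis would have to deal with rational probabilities. Jehn \cite{Jehn} computed the exact value of Piglet for $N\leq15$. For $N=3,4,5,6$ it is
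\[
\frac{6}{11},\qquad \frac{2236}{4165},\qquad \frac{1026}{1925},\qquad \frac{275848876}{521145625}.
\]
The growth of such fractions limits what any exact algorithm can achieve.

For general simple stochastic games this growth is understood. The first bound is due to Condon \cite{Condon}. Skomra \cite{Skomra} and, independently, Auger, Badin de Montjoye and Strozecki \cite{ABS} proved that the denominators are at most $m^k$ when there are $k$ random states and the probabilities are multiples of $1/m$. For the GPG this gives $m^{N^2(N+1)}$. The general bound is attained by a chain whose absorption probability is $m^{-k}$ \cite[Example 3.5]{Skomra}. That example has no analogue in the GPG, where a single die governs all transitions and the player who rolls always wins with probability at least $m^{-N}$. To our knowledge, no value of a GPG was known to need more than $O(N\log m)$ digits.

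We show that the worst case is $(N^3/2+O(N^2))\log_2m$ digits when $m\geq N^7$ is prime, and that it occurs at the initial state. The same order is reached by a die with faces $0$, $1$ and $\lceil N/2\rceil$, at the initial state and at a fixed proportion of all states. Consequently the bound of \cite{CM} cannot hold for bit operations: the output of that algorithm can have order $\mathbf{s}^2\log\mathbf{s}$ digits, with probabilities of $O(\log N)$ bits.

These dice depend on $N$, so we also study fixed coins. In Piglet the longest value, over all states, has $\Theta(N^2)$ digits. For a fixed rational probability of heads below $1/2$, all values have $O(N)$ digits. Our lower bounds concern values written as fractions. They do not restrict the number of unit-cost operations, nor the cost of finding only a strategy or an approximation.

Section \ref{section:model} contains the model and a general upper bound. The extremal dice are constructed in Section \ref{section:main}, coins are treated in Section \ref{section:examples}, and Section \ref{section:conclusions} concludes.

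\section{The mathematical model}\label{section:model}

\subsection{States and Bellman equations}

We use the notation of \cite{CM} and assume $0<p_0<1$. At the state $(a,b,\tau)$, with $1\leq a,b\leq N$, the player with the die needs $a$ points, the opponent needs $b$, and the turn score is $\tau$. The probability that the former wins under optimal play is $v(a,b,\tau)$. We put $v(a,b)=v(a,b,0)$, so the value of the game is $v(N,N)$. With
\[
v_{roll}(a,b,\tau)=p_0\bigl(1-v(b,a)\bigr)+\sum_{i=1}^np_i\,v(a,b,\tau+i),
\]
the Bellman equations are
\begin{equation}\label{eq:bellman}
v(a,b,\tau)=
\begin{cases}
v_{roll}(a,b,0),&\tau=0,\\
\max\{1-v(b,a-\tau),\,v_{roll}(a,b,\tau)\},&0<\tau<a,\\
1,&\tau\geq a.
\end{cases}
\end{equation}
The game ends almost surely under any strategies. Hence \eqref{eq:bellman} has a unique solution, and any stationary rule that attains the maxima is optimal \cite[Chapter 4]{FV}. The value of a state does not depend on $N$.

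\subsection{The equations of a turn}

Fix a pure stationary rule that attains the maxima. For a turn that starts at $(a,b,0)$, let $t(a,b)\leq a$ be the largest possible number of rolls. Let $q_{ab}<1$ be the probability that the turn ends with a zero, and $\pi_{ab}(c)$ the probability that it ends by holding with $c\geq1$ points still needed. Then
\begin{equation}\label{eq:turn}
v(a,b)+q_{ab}\,v(b,a)+\sum_{c<a}\pi_{ab}(c)\,v(b,c)=1 .
\end{equation}

\subsection{The length of a value}

Logarithms are in base two. We write $\den y$ for the denominator of a rational $y$ in lowest terms, and call $\log\den y$ the \emph{length} of $y$. The following bound is the usual application of Cramer's rule, combined with the decoupling found in \cite{CM}.

\begin{proposition}\label{prop:upper}
Suppose that all $p_i$ are multiples of $1/m$.
\begin{enumerate}
\item[\rm(a)] Every $v(a,b,\tau)$ has length at most $N+\bigl(N+\sum_{a,b\leq N}t(a,b)\bigr)\log m$.
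\item[\rm(b)] If $t(a,b)\leq T$ for all $a,b$, the lengths are $O(N)$, with a constant that depends only on $m$ and $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Multiplying \eqref{eq:turn} by $m^{t(a,b)}$ gives a linear system with integer coefficients. Ordered by $a+b$, it is block triangular, with one block for each unordered pair $\{a,b\}$. The determinants of the blocks are the positive integers
\[
m^{t(a,b)+t(b,a)}(1-q_{ab}q_{ba})\quad(a<b),\qquad m^{t(a,a)}(1+q_{aa}).
\]
Their product is a common denominator of the $v(a,b)$, and it is at most $2^Nm^{\sum t(a,b)}$. Each $v(a,b,\tau)$ is a linear combination of $1$ and the $v(b,c)$ with coefficients in $m^{-N}\mathbb Z$. This proves (a). In case (b) every block determinant divides $D=(2m^{2T})!$, so $D^{a+b}v(a,b)$ is an integer, by induction on $a+b$.
\end{proof}

\section{Main results}\label{section:main}

In this section $N$ is sufficiently large, and $C$ and all implied constants are absolute.

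\begin{theorem}\label{theorem:sharp}
If the probabilities of the die are multiples of $1/m$, every value of the GPG with target $N$ has length at most $(N^3/2+CN^2)\log m$. For every prime $m\geq N^7$ there is such a die, with faces $0,\dots,N-1$, for which $v(N,N)$ has length at least $(N^3/2-CN^2)\log m$.
\end{theorem}

\begin{theorem}\label{theorem:three}
For every prime $m\geq N^7$ there is a die with the three faces $0$, $1$, $\lceil N/2\rceil$, whose probabilities are multiples of $1/m$, such that:
\begin{enumerate}
\item[\rm(a)] $v(N,N)$ has length at least $(N^3/16-CN^2)\log m$;
\item[\rm(b)] at least $N^3/300$ of the values $v(a,b,\tau)$ have length at least $(N^3/200)\log m$.
\end{enumerate}
In particular, taking $m<2N^7$, there are games described by $O(\log N)$ bits in which writing $v(N,N)$ as a fraction takes $\Omega(\mathbf{s}\log\mathbf{s})$ bit operations, and writing all values takes $\Omega(\mathbf{s}^2\log\mathbf{s})$.
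\end{theorem}

To prove the lower bounds we make the proof of Proposition \ref{prop:upper} almost lossless. Three things are needed:
\begin{itemize}
\item Optimal turns can be long, so that the block determinants are large.
\item These determinants are nearly pairwise coprime.
\item Their prime factors do not cancel in the subsequent backward steps.
\end{itemize}

\subsection{Dice with one dominant scoring face}

Let $M<N\leq2M$. We consider dice with faces $0,\dots,M$ such that
\begin{equation}\label{eq:dice}
3/4\leq p_0\leq4/5,\qquad \varepsilon:=p_1+\dots+p_{M-1}\leq10^{-3}.
\end{equation}

\begin{proposition}\label{prop:rule}
Under \eqref{eq:dice} the following rule is optimal: at $(a,b,\tau)$ with $0<\tau<a$, hold if and only if $a>M\geq a-\tau$.
\end{proposition}

\begin{proof}
Suppose first that $\varepsilon=0$, and put $q=p_0$. Call $\lceil a/M\rceil\in\{1,2\}$ the level of $a$. Under the rule a turn is a single roll, which lowers the level with probability $1-q$. Let $\nu_{\alpha\beta}$ be the resulting winning probability of a player who starts a turn at level $\alpha$ against level $\beta$. Then $\nu_{\alpha\beta}=1-q\nu_{\beta\alpha}-(1-q)\nu_{\beta,\alpha-1}$, with $\nu_{\beta0}=0$, and so
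\[
\nu_{11}=\frac1{1+q},\quad \nu_{21}=\frac q{(1+q)^2},\quad
\nu_{12}=\frac{1+2q}{(1+q)^2},\quad \nu_{22}=\frac{1+q+2q^2}{(1+q)^3}.
\]
We compare the two actions at $(a,b,\tau)$, when both players follow the rule afterwards. Let $\alpha,\beta$ be the levels of $a,b$. If $a-\tau$ has level $\alpha$, rolling beats holding by $(1-q)(\nu_{\beta\alpha}-\nu_{\beta,\alpha-1})$. Otherwise holding beats rolling by $q\nu_{\beta2}-\nu_{\beta1}$, which equals $(2q^2-1)/(1+q)^2$ for $\beta=1$ and $2q^3/(1+q)^3$ for $\beta=2$. For $3/4\leq q\leq4/5$ all these margins exceed $1/25$.

For $\varepsilon>0$, couple the die with the one in which the faces $1,\dots,M-1$ are replaced by $M$. With the latter die, after either action, the game ends within three nonzero rolls. The two games therefore differ with probability at most $3\varepsilon/(1-p_0)\leq15\varepsilon$. Since $30\varepsilon<1/25$, the action prescribed by the rule is still the better one. Thus the winning probabilities under the rule solve \eqref{eq:bellman}.
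\end{proof}

Let $u_j$ be the probability that the turn score of a player who always rolls visits $j$. For $1\leq j<M$ and $1\leq a\leq M$ we have, and define,
\[
u_0=1,\quad u_j=\sum_{c=1}^jp_cu_{j-c},\qquad U_a=\sum_{j<a}u_j,\qquad q_a=p_0U_a .
\]
The $U_a$ depend only on $p_1,\dots,p_{M-1}$. For $\varepsilon>0$ they satisfy $1\leq U_a<1/(1-\varepsilon)$, so $q_a<5/6$.

A player who needs $a\leq M$ points either wins in the current turn or, with probability $q_a$, rolls a zero. Write $\bar\imath=M+i$ for $1\leq i\leq N-M$. A player who needs $\bar\imath$ points rolls while $\tau<i$. That turn ends with a zero with probability $q_i$, and it leaves $c\in\{1,\dots,M\}$ points to go with probability
\[
\pi_i(c)=\sum_{\tau<i}u_\tau\,p_{M+i-c-\tau}\qquad(p_k=0\text{ for }k>M).
\]
For every $d\leq N$, equations \eqref{eq:turn} become
\begin{align}
v(a,d)+q_a\,v(d,a)&=1\qquad(a\leq M),\label{eq:low}\\
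v(\bar\imath,d)+q_i\,v(d,\bar\imath)+\sum_{c\leq M}\pi_i(c)\,v(d,c)&=1.\label{eq:high}
\end{align}
In particular,
\begin{equation}\label{eq:end}
v(a,b)=\frac{1-q_a}{1-q_aq_b}\qquad(a,b\leq M).
\end{equation}

\subsection{Two families of dice}

Let $m\geq N^7$ be prime. We fix the small faces in one of two ways:
\begin{enumerate}
\item[(A)] $M=N-1$, and $p_c=(M-c)/m$ for $1\leq c<M$.
\item[(B)] $M=\lceil N/2\rceil$, $p_1=1/m$, and $p_c=0$ for $1<c<M$.
\end{enumerate}
In both cases $p_0=x/m$ and $p_M=1-p_0-\varepsilon$, where the integer $x\in[3m/4,4m/5]$ will be chosen later. Condition \eqref{eq:dice} holds, and the $U_a$ do not depend on $x$. In case (A) we have $\pi_1(c)=p_{M+1-c}$. In case (B), for $c<M$,
\begin{equation}\label{eq:piB}
\pi_i(c)=p_1^{\,i-c}p_M\quad\text{if }c\leq i,\qquad \pi_i(c)=0\quad\text{if }c>i.
\end{equation}

\begin{proposition}\label{prop:distinct}
In both families $m^{a-1}U_a$ is an integer prime to $m$, and the products $U_aU_b$, $1\leq a\leq b\leq M$, are distinct.
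\end{proposition}

\begin{proof}
By induction $m^ju_j$ is an integer congruent to $(mp_1)^j$ modulo $m$. This gives the first claim. It follows that $\den(U_aU_b)=m^{a+b-2}$, so the product determines $a+b$.

Next, the positive sequence $u_0,\dots,u_{M-1}$ is non-increasing. In case (B) this is clear, as $u_j=m^{-j}$. In case (A), for $j\geq1$,
\[
0\leq u_j-p_j\leq p_1\frac{\varepsilon}{1-\varepsilon}\leq\frac{M^3}{m^2}\leq\frac1m,
\]
so $u_j\leq p_{j-1}\leq u_{j-1}$ for $j\geq2$. Therefore
$U_{a-1}U_{a+1}=(U_a-u_{a-1})(U_a+u_a)<U_a^2$.
Thus $\log U_a$ is strictly concave, and for fixed $a+b$ the product $U_aU_b$ strictly decreases with $b-a$.
\end{proof}

\subsection{Choosing the probability of zero}

For $a<b\leq M$ consider the integer
\[
\Delta_{ab}=m^{a+b}(1-q_aq_b)=m^{a+b}-x^2H_{ab},\qquad H_{ab}=m^{a+b-2}U_aU_b .
\]
It satisfies $m^{a+b}/4\leq\Delta_{ab}\leq m^{2M}$. We collect all primes that could cause a cancellation in one integer that does not depend on $x$. Let $R$ be the product of $m$, of $M!$, and of the absolute values of the numerators of all the numbers
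\[
U_a,\qquad 1-(1-\varepsilon)^2U_aU_b,\qquad U_aU_b-U_cU_d\quad(\{a,b\}\neq\{c,d\}),
\]
with indices in $\{1,\dots,M\}$, repetitions allowed. These $O(M^4)$ numbers are nonzero, by Proposition \ref{prop:distinct} and the bounds on $U_a$. They have absolute value at most $2$ and denominator dividing $m^{2M}$. Hence $R\geq1$ and $\log R=O(M^5\log m)$.

Let $\Delta^*_{ab}$ be the largest divisor of $\Delta_{ab}$ that is prime to $R$. A standard sieve estimate shows that it is almost all of $\Delta_{ab}$.

\begin{proposition}\label{prop:sieve}
There is an integer $x\in[3m/4,4m/5]$ such that, for every set $\mathcal P$ of pairs $a<b\leq M$,
\[
\sum_{(a,b)\in\mathcal P}\log\Delta^*_{ab}\geq\Bigl(\sum_{(a,b)\in\mathcal P}(a+b)-O(N^2)\Bigr)\log m .
\]
\end{proposition}

\begin{proof}
Choose $x$ uniformly among the $X\geq m/21$ integers of the interval, and fix $a<b$. The prime $m$ never divides $\Delta_{ab}$. For a prime $\ell\neq m$, the congruence $x^2H_{ab}\equiv m^{a+b}\pmod{\ell^e}$ has no solution if $\ell\mid H_{ab}$, and at most four solutions otherwise. So $\ell^e\mid\Delta_{ab}$ with probability at most $4(\ell^{-e}+1/X)$. Summing over the $e\geq1$ with $\ell^e\leq m^{2M}$ gives
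\[
\mathbf E\log\frac{\Delta_{ab}}{\Delta_{ab}^*}\leq
\sum_{\ell\mid R}\Bigl(\frac{4\log\ell}{\ell-1}+\frac{8M\log m}{X}\Bigr).
\]
By Mertens' estimate $\sum_{\ell\leq m}(\log\ell)/\ell=O(\log m)$ (see \cite{HW}), the first terms add up to $O(\log m+(\log R)/m)$. As $R$ has at most $\log R$ prime factors, the second terms add up to $O(M^6(\log m)^2/m)$. Both quantities are $O(\log m)$, because $m\geq M^7$.

Thus some $x$ satisfies $\sum_{a<b}\log(\Delta_{ab}/\Delta^*_{ab})=O(N^2\log m)$. The terms of this sum are nonnegative and $\log\Delta_{ab}\geq(a+b)\log m-2$, which gives the claim.
\end{proof}

\subsection{Absence of cancellation}

Fix this $x$, a pair $a<b\leq M$, and a prime $\ell\mid\Delta^*_{ab}$. A rational number is a \emph{unit} if its numerator and denominator are prime to $\ell$. We write $y\doteq y'$ if $\den(y-y')$ is prime to $\ell$. Such relations can be added, and multiplied by any rational whose denominator is prime to $\ell$.

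\begin{proposition}\label{prop:poles}
\begin{enumerate}
\item[\rm(a)] The numbers $1-q_cq_d$ with $\{c,d\}\neq\{a,b\}$ are units. So are all $q_c$, all $1-q_c$, and all nonzero $p_c$.
\item[\rm(b)] For $i\notin\{a,b\}$ put
\[
\gamma_i(a)=\frac{\pi_i(a)}{1-q_iq_b},\qquad \gamma_i(b)=\frac{\pi_i(b)}{1-q_iq_a}.
\]
Then, for $i,j\notin\{a,b\}$, we have $v(\bar\imath,d)\doteq0$ if $d\leq M$ and $d\notin\{a,b\}$, while
\begin{gather}
v(\bar\imath,a)\doteq-\gamma_i(b)\,v(a,b),\qquad v(\bar\imath,b)\doteq-\gamma_i(a)\,v(b,a),\label{eq:pole1}\\
v(\bar\imath,\bar\jmath)\doteq\gamma_i(a)\gamma_j(b)\,v(a,b)+\gamma_i(b)\gamma_j(a)\,v(b,a).\label{eq:pole2}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The denominators of these numbers are powers of $m$, so they can be reduced modulo $\ell$. We have $p_0^2U_aU_b\equiv1\pmod\ell$. Hence $p_0$ is a unit, and so is $q_c=p_0U_c$, since $\ell\nmid R$. If $q_cq_d\equiv1$, then $U_cU_d\equiv U_aU_b$, which forces $\{c,d\}=\{a,b\}$. In particular $1-q_c^2$ is a unit, and so is its factor $1-q_c$. The numerators of the nonzero $p_1,\dots,p_{M-1}$ divide $M!$. Finally, $p_M\equiv0$ would give $p_0\equiv1-\varepsilon$ and $(1-\varepsilon)^2U_aU_b\equiv1$, again contradicting $\ell\nmid R$.

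(b) By \eqref{eq:end} and (a), $v(c,d)\doteq0$ for $c,d\leq M$ unless $\{c,d\}=\{a,b\}$. For $d\leq M$, equations \eqref{eq:low} and \eqref{eq:high} give
\[
(1-q_iq_d)\,v(\bar\imath,d)=1-q_i-\sum_c\pi_i(c)\,v(d,c),
\]
which proves the assertions on $v(\bar\imath,d)$. Substituting them in \eqref{eq:high}, we get
\begin{equation}\label{eq:system}
v(\bar\imath,\bar\jmath)+q_i\,v(\bar\jmath,\bar\imath)\doteq\pi_i(a)\gamma_j(b)\,v(a,b)+\pi_i(b)\gamma_j(a)\,v(b,a).
\end{equation}
Let $Y_{ij}$ be the right side of \eqref{eq:pole2}. Then
\[
Y_{ij}+q_iY_{ji}=\gamma_i(a)\gamma_j(b)\bigl[v(a,b)+q_iv(b,a)\bigr]+\gamma_i(b)\gamma_j(a)\bigl[v(b,a)+q_iv(a,b)\bigr].
\]
By \eqref{eq:low}, $v(b,a)\doteq-q_bv(a,b)$ and $v(a,b)\doteq-q_av(b,a)$. Thus $Y_{ij},Y_{ji}$ also satisfy \eqref{eq:system}, and likewise the relation with $i$ and $j$ exchanged. These two relations have determinant $1-q_iq_j$, which is a unit. This proves \eqref{eq:pole2}.
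\end{proof}

\begin{proof}[Proof of Theorems \ref{theorem:sharp} and \ref{theorem:three}]
The upper bound is Proposition \ref{prop:upper}(a) with $t(a,b)\leq a$.

Say that a pair $a<b$ \emph{survives} in a number $y$ if, for every prime $\ell\mid\Delta^*_{ab}$, we have $y\doteq\eta\,v(a,b)$ for some unit $\eta$. By \eqref{eq:end} and Proposition \ref{prop:poles}(a), this implies $\Delta^*_{ab}\mid\den y$. The same proposition shows that the $\Delta^*_{ab}$ are pairwise coprime. If all pairs of a set $\mathcal P$ survive in $y$, Proposition \ref{prop:sieve} therefore gives
\begin{equation}\label{eq:count}
\log\den y\geq\Bigl(\sum_{(a,b)\in\mathcal P}(a+b)-O(N^2)\Bigr)\log m .
\end{equation}

Take $i=j=N-M$ in \eqref{eq:pole2}. For $i\notin\{a,b\}$ we obtain
\[
v(N,N)\doteq\gamma_i(a)\gamma_i(b)(1-q_b)\,v(a,b).
\]
In family (A) we have $i=1$, and $\pi_1(c)=p_{M+1-c}$ is a unit. All pairs $2\leq a<b\leq M$ survive, and the sum in \eqref{eq:count} is $N^3/2-O(N^2)$. This proves Theorem \ref{theorem:sharp}. In family (B), by \eqref{eq:piB}, all pairs $a<b<\lfloor N/2\rfloor$ survive, and the sum is $N^3/16-O(N^2)$. This proves Theorem \ref{theorem:three}(a).

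For part (b), still in family (B), consider the $N^3/256-O(N^2)$ states $(\bar\imath,\bar\jmath,i-k)$ with
\[
3M/4\leq i\leq N-M,\qquad M/4\leq j\leq M/2,\qquad1\leq k\leq M/2 .
\]
At such a state the player goes on until $k$ more points are obtained, so
\[
v(\bar\imath,\bar\jmath,i-k)=1-q_k\,v(\bar\jmath,\bar\imath)-\sum_c\pi_k(c)\,v(\bar\jmath,c).
\]
Let $a<M/4$ and $M/2<b<3M/4$. By \eqref{eq:piB}, $\pi_j(b)=\pi_k(b)=0$, while $\pi_j(a)$ and $\pi_i(b)$ are units. Proposition \ref{prop:poles}(b) gives $\pi_k(c)v(\bar\jmath,c)\doteq0$ for every $c$, and then
\[
v(\bar\imath,\bar\jmath,i-k)\doteq-q_k\,\gamma_j(a)\gamma_i(b)\,v(a,b).
\]
All these pairs survive, and the sum in \eqref{eq:count} is $3N^3/512-O(N^2)$. This proves (b). The last assertion follows from Bertrand's postulate and $\mathbf{s}=\Theta(N^3)$.
\end{proof}

\begin{remark}
Long values are typical within the two families. By Markov's inequality, at least half of the admissible $x$ satisfy Proposition \ref{prop:sieve} with a doubled constant.
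\end{remark}

\section{Examples: games with a fixed coin}\label{section:examples}

Now let $p_1=p$ and $p_0=1-p$, with $p$ independent of $N$. Piglet is the case $p=1/2$.

\begin{theorem}\label{theorem:coin}
\begin{enumerate}
\item[\rm(a)] For a fixed rational $0<p<1/2$, every value of the game with target $N$ has length $O(N)$.
\item[\rm(b)] In Piglet with target $N$, every value has length at most $12N^2+2N$.
\item[\rm(c)] In Piglet, $v(3,a)$ has length at least $a^2/30$ for every sufficiently large $a$ whose binary expansion begins with $101$.
\end{enumerate}
Consequently the longest value of Piglet with target $N$ has length $\Theta(N^2)$.
\end{theorem}

The last sentence follows from (b) and (c), taking $a=5\cdot2^k\in(N/2,N]$.

Let $w(a,b)=1-v(b,a)$ be the winning probability of the player who needs $a$ points when the opponent tosses next, and set $w(0,b)=1$, $v(a,0)=0$. The advantage of having the coin, $\delta(a,b)=v(a,b)-w(a,b)$, is symmetric in $a,b$. A turn amounts to choosing the number of heads at which to stop. So, as in \cite[Section 4.2]{CM}, the Bellman equations at $(a,b)$ and $(b,a)$ read
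\begin{equation}\label{eq:coin}
\begin{aligned}
\delta(a,b)&=\max_{1\leq t\leq a}p^t\bigl(w(a-t,b)-w(a,b)\bigr)\\
&=\max_{1\leq\sigma\leq b}p^\sigma\bigl(v(a,b)-v(a,b-\sigma)\bigr).
\end{aligned}
\end{equation}
The maxima are attained at $t=t(a,b)$ and $\sigma=t(b,a)$. Taking $\sigma=b$ gives $\delta(a,b)\geq p^{a+b}$.

We use two monotonicity properties. First, $v$ and $w$ are non-increasing in $a$ and non-decreasing in $b$, since a player can pretend to need more points. Second, $p^{-a}v(a,b)$ and $p^{-a}w(a,b)$ are non-decreasing in $a\geq1$. Indeed, a player who needs $a+1$ points can play as if $a$ were needed, and toss once more on reaching them.

\subsection{The duration of optimal turns}

\begin{proof}[Proof of Theorem \ref{theorem:coin}(a) and (b)]
For $1\leq j<a$ write $\nabla f(b)=f(a-j,b)-f(a,b)$. Use the second line of \eqref{eq:coin} at $(a-j,b)$ and at $(a,b)$, both with $\sigma=t(b,a-j)$. Subtracting, and using $\nabla v=\nabla\delta+\nabla w$, we get
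\begin{equation}\label{eq:cross}
(p^{-\sigma}-1)\nabla\delta(b)+\nabla v(b-\sigma)\leq\nabla w(b)\leq p^{-j}\delta(a,b).
\end{equation}
The last inequality comes from the first line of \eqref{eq:coin}. If $t=t(a,b)\geq2j$, that line also gives
\begin{equation}\label{eq:growth}
\delta(a-j,b)\geq p^{t-j}\bigl(p^{-t}\delta(a,b)-\nabla w(b)\bigr)\geq(p^{-j}-1)\,\delta(a,b).
\end{equation}
Since $\nabla v\geq0$, it follows in this case that
\begin{equation}\label{eq:sigma}
(p^{-\sigma}-1)(p^{-j}-2)\leq p^{-j}.
\end{equation}
If $p<1/2$, then $p^{-\sigma}-1\geq1/p-1>1$, and \eqref{eq:sigma} bounds $j$ in terms of $p$. So $t(a,b)$ is bounded, and Proposition \ref{prop:upper}(b) proves (a).

Let $p=1/2$. By \eqref{eq:cross} we always have $\nabla\delta\leq\nabla w$, that is, $2\nabla\delta\leq\nabla v$. With $j=1$ it also gives $\delta(a-1,b)\leq3\delta(a,b)$. By symmetry, $\delta(a,b-1)\leq3\delta(a,b)$ for $b\geq2$. Hence
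\[
\rho(a,b):=3+\log\frac{\delta(a,b)}{\delta(a,b-1)}>0,\qquad\sum_{b=2}^N\rho(a,b)\leq4N\quad(a\leq N),
\]
where the sum telescopes and $2^{-a-1}\leq\delta(a,1)$, $\delta(a,N)\leq1$.

Suppose that $b\geq2$, $j\geq2$ and $t(a,b)\geq2j$. Then \eqref{eq:sigma} forces $\sigma=1$, and \eqref{eq:cross}, \eqref{eq:growth} give $\nabla v(b-1)\leq2\delta(a,b)$. Therefore
\[
\delta(a-j,b-1)\leq\delta(a,b-1)+\tfrac12\nabla v(b-1)\leq4\delta(a,b).
\]
Together with \eqref{eq:growth} this yields $\rho(a-j,b)\geq j$. For each $b\geq2$ we obtain
\[
\sum_{j\geq2}\#\{a\leq N:t(a,b)\geq2j\}\leq\sum_{j\geq2}\#\{c\leq N:\rho(c,b)\geq j\}\leq\sum_{c\leq N}\rho(c,b).
\]
Now $t\leq3+2\,\#\{j\geq2:t\geq2j\}$, and the terms with $b=1$ add up to at most $N^2$. So $\sum_{a,b\leq N}t(a,b)\leq3N^2+8N^2+N^2$, and Proposition \ref{prop:upper}(a) proves (b).
\end{proof}

\subsection{The piglet game near the opponent's target}

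From now on $p=1/2$. We show that, from a state where the players need $a$ and $3$ points, optimal play reaches order $a$ different states $(c,1,0)$. Each of them will bring new primes to the denominator.

Put $V_b(a)=2^av(a,b)$, $W_b(a)=2^aw(a,b)$, $G_b=2W_b-V_b$ and $\theta_t=1/(1+2^{-t})$. The first line of \eqref{eq:coin} has the equivalent forms
\begin{align}
W_b(a)&\geq\theta_t\bigl(W_b(a-t)+G_b(a)\bigr),\label{eq:mult}\\
W_b(a)-W_b(a-t)&\geq G_b(a)-2^{-t}W_b(a),\label{eq:add}
\end{align}
for $1\leq t\leq a$, with equality at $t=t(a,b)$. The second line becomes
\[
G_b=\min_{1\leq\sigma\leq b}\bigl\{(1-2^{1-\sigma})V_b+2^{1-\sigma}V_{b-\sigma}\bigr\}.
\]
Thus $G_1=0$. As $W_1(0)=1$ and $\theta_t<1$ increases with $t$, we get $W_1(a)=\theta_a$ and $V_1(a)=2\theta_a$. This is the formula
\begin{equation}\label{eq:row1}
v(a,1)=\frac2{2^a+1},
\end{equation}
which appears in \cite{Jehn}.

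For $b\geq2$ we have $V_{b-1}/2\leq G_b\leq V_{b-1}$, and $G_b=V_{b-1}$ wherever $V_b\geq2V_{b-1}$. Moreover $W_b$ is non-decreasing on $a\geq0$, because $W_b(1)>1$ by \eqref{eq:row1}. The equality case of \eqref{eq:add} then gives
\begin{equation}\label{eq:inc}
0\leq W_b(a)-W_b(a-1)\leq W_b(a)-W_b(a-t(a,b))\leq G_b(a)
\end{equation}
and $2^{t(a,b)}\geq W_b(a)/G_b(a)$.

The \emph{$b$-path} from $a$ is the sequence $x_0=a$, $x_{k+1}=x_k-t_k$, with \emph{steps} $t_k=t(x_k,b)$. It lists the successive needs of a player while the opponent stays at $b$.

\begin{proposition}\label{prop:asymp}
Let $b\in\{2,3\}$ and $h=a/\log a$. For large $a$ we have $G_b(a)=V_{b-1}(a)$, and as $a\to\infty$,
\[
W_b(a)\sim2h^{b-1},\qquad\frac{W_b(a)}{G_b(a)}\sim\frac h{b-1},\qquad(1-o(1))\log a\leq t(a,b)<2\lceil\log a\rceil .
\]
\end{proposition}

\begin{proof}
Put $T=\lceil\log a\rceil$. Iterating \eqref{eq:mult} with $t=T$, and noting that $\theta_T^{a/T}\to1$, we obtain
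\begin{equation}\label{eq:lowerW}
W_b(a)\geq(1-o(1))\sum_{0\leq k<\lfloor a/T\rfloor}G_b(a-kT).
\end{equation}
We treat first $b=2$, where $V_{b-1}\sim2$. The result for $b=2$ gives $V_2=2W_2-V_1\sim4h$, and then the same argument applies to $b=3$.

By \eqref{eq:lowerW} and $G_b\geq V_{b-1}/2$, the ratio $W_b/V_{b-1}$ tends to infinity. Since $V_b\geq W_b$, we have $G_b=V_{b-1}$ for large $a$. Now \eqref{eq:lowerW} gives $W_b(a)\geq(2-o(1))h^{b-1}$, and $2^{t(a,b)}\geq W_b/G_b$ gives the lower bound on $t(a,b)$.

Follow the $b$-path from $a$ until it falls below $a/\log^2a$. By \eqref{eq:inc}, $W_b(x)=O(x^{b-1})$, so at that point $W_b$ is $o(h^{b-1})$. The preceding steps are all at least $(1-o(1))\log a$. Using \eqref{eq:inc} again,
\[
W_b(a)\leq\sum_kG_b(x_k)+o(h^{b-1})\leq(2+o(1))h^{b-1}.
\]
This proves both asymptotic formulas. Finally, if $t(a,b)\geq2T$, then \eqref{eq:inc} and two applications of \eqref{eq:add} give
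\[
G_b(a)\geq W_b(a)-W_b(a-2T)\geq G_b(a)+G_b(a-T)-\frac{2W_b(a)}a=(2-o(1))G_b(a),
\]
which is false for large $a$.
\end{proof}

\begin{proposition}\label{prop:steps}
Let $b\in\{2,3\}$, let $r$ be a large integer, and suppose that $\xi=a/((b-1)2^r)$ lies in $[1.1,1.9]$. Then at most $26r$ of the first $r^3$ steps of the $b$-path from $a$ differ from $r$.
\end{proposition}

\begin{proof}
We omit the index $b$. By Proposition \ref{prop:asymp} these steps lie in $[r/2,3r]$, so their sum $S$ satisfies $r^2\leq S\leq3r^4$. Let $a-S\leq x\leq a$. By \eqref{eq:inc}, $0\leq W(a)-W(x)\leq SG(a)$. The difference $G(a)-G(x)\geq0$ is at most $2^{1-x}$ if $b=2$, and at most $2(W_2(a)-W_2(x))\leq4S$ if $b=3$. Hence, for $t\geq r/2$,
\begin{equation}\label{eq:frozen}
G(x)-2^{-t}W(x)=G(a)-2^{-t}W(a)+O\bigl(r^42^{-r/2}G(a)\bigr).
\end{equation}
Put
\[
\kappa=2^{-r}W(a),\qquad\mu=\frac{G(a)-\kappa}r,\qquad f(t)=G(a)-2^{-t}W(a)-\mu t .
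\]
By Proposition \ref{prop:asymp}, $\mu\sim G(a)/r$ and $\kappa/\mu=\xi+o(1)$. The function $f$ is concave, with $f(r)=0$, $f(r-1)=\mu-\kappa$ and $f(r+1)=\kappa/2-\mu$. So $f(t)\leq-\mu/25$ for all integers $t\neq r$, and $f(r+1)\geq-\mu$.

Suppose that $K$ of the steps differ from $r$. Adding the equalities \eqref{eq:add} along the path, and using \eqref{eq:frozen},
\[
W(a)-W(a-S)-\mu S=\sum_{k<r^3}f(t_k)+o(\mu)\leq-K\mu/25+o(\mu).
\]
Since $S\geq r^2$, one can also go from $a$ to $a-S$ with steps $r$ and fewer than $r$ steps $r+1$. Adding the inequalities \eqref{eq:add} along this route shows that the left side is at least $-r\mu-o(\mu)$. Thus $K\leq26r$.
\end{proof}

For $b=2$ we need to know that there are no exceptional steps at all.

\begin{proposition}\label{prop:exact}
If $r$ is large and $1.1\cdot2^r\leq a\leq1.5\cdot2^r$, then $t(a,2)=r$.
\end{proposition}

\begin{proof}
Write $W=W_2$ and $G=G_2$. In the range considered, $G(x)=2\theta_x$ is increasing.

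We first show that the steps of the $2$-path from $a$ do not increase while it stays above $2^{r-1}$. Two consecutive steps $t,t'$ from a point $x$ give
\[
W(x)=\theta_tG(x)+\theta_t\theta_{t'}\bigl(G(x-t)+W(x-t-t')\bigr).
\]
By \eqref{eq:mult}, exchanging $t$ and $t'$ cannot increase the right side. If $t<t'$, this implies
\[
2^{-t-2}\leq(\theta_{t'}-\theta_t)G(x)\leq G(x-t)-G(x-t')\leq2^{1-x+t'},
\]
which is impossible, as $t,t'\leq3r$ and $x\geq2^{r-1}$. By Proposition \ref{prop:steps} one of the first $r^3$ steps equals $r$. Therefore $t_0\geq r$.

Suppose that $t_0\geq r+1$. Apply Proposition \ref{prop:steps}, with $r-1$ in place of $r$, at the first point of the path below $0.95\cdot2^r$. It gives an index $k\geq1$ with $t_k=r-1$ and $x_k\geq0.9\cdot2^r$. We show that it would pay to move one head from the first step to this one.

Let $d_j=W(x_j+1)-W(x_j)$. Using \eqref{eq:add} at $a$ with $t=t_0$ and $t=t_0-1$, we get
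\[
d_1\leq2^{-t_0}W(a)\leq2^{-r-1}W(a).
\]
Using \eqref{eq:mult} at $x_j+1$ with $t=t_j$, we get $d_j\geq\theta_{t_j}d_{j+1}$. Using it at $x_k+1$ with $t=r$, we get
\[
d_k\geq\Bigl(\frac{\theta_r}{\theta_{r-1}}-1\Bigr)W(x_k)=\frac{W(x_k)}{2^r+1}.
\]
Since $t_j\geq r-1$ for $j\leq k$, we have $k\leq a/(r-1)$ and $\theta_{t_1}\cdots\theta_{t_{k-1}}=1-o(1)$. These inequalities imply $W(x_k)/W(a)\leq1/2+o(1)$. But Proposition \ref{prop:asymp} gives $W(x_k)/W(a)\geq0.9/1.5-o(1)$, a contradiction.
\end{proof}

We need two classical facts from number theory. Let $\varphi$ be Euler's function and $\Phi_k$ the $k$-th cyclotomic polynomial. First, $\sum_{c\leq y}\varphi(c)\sim3y^2/\pi^2$ (see \cite{HW}). Second, for $k>2$, the number $2$ has multiplicative order $k$ modulo every prime factor of $\Phi_k(2)$, with at most one exception. The exceptional prime divides $k$, and its square does not divide $\Phi_k(2)$ (see \cite{BV}).

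Let $Z_c$ be the largest divisor of $2^c+1$ composed of primes modulo which $2$ has order $2c$. The number $\Phi_{2c}(2)$ divides $2^c+1$, and by M\"obius inversion it is at least $2^{\varphi(2c)}\prod_{d\geq1}(1-2^{-d})>2^{\varphi(c)-2}$. Hence
\begin{equation}\label{eq:Z}
\log Z_c\geq\varphi(c)-\log(8c)\qquad(c\geq2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:coin}(c)]
The hypothesis says that $1.25\cdot2^r\leq a<1.5\cdot2^r$ for a large $r$. We bound the denominator of $w(a,3)=1-v(3,a)$. By Proposition \ref{prop:asymp} and \eqref{eq:mult}, there is a constant $A$ such that, for $x>A$,
\begin{align*}
w(x,b)&=\frac{w(x-t,b)+2^t\,v(x,b-1)}{2^t+1},&&t=t(x,b),\ b=2,3,\\
v(x,2)&=\frac{2w(x-t,2)+(2^t-1)\,v(x,1)}{2^t+1},&&t=t(x,2).
\end{align*}
The second formula follows from the first and $v(x,2)=2w(x,2)-v(x,1)$. Both are convex combinations with positive coefficients. Substituting them repeatedly and using \eqref{eq:row1}, we obtain
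\begin{equation}\label{eq:expansion}
w(a,3)=\sum_{A<c\leq a}\lambda_c\,\frac2{2^c+1}+E,\qquad0\leq\lambda_c\leq1 .
\end{equation}
Here $E$ is a combination of the finitely many numbers $w(x,b)$ with $x\leq A$ and $b\in\{2,3\}$. The denominators of all coefficients divide products of numbers $2^t+1$ with $t\leq3r$. The coefficient $\lambda_c$ is a sum of positive terms, one for each point of the $3$-path from $a$ whose $2$-path visits $c$.

Let $0.9a<c\leq a-3r^4$. We claim that $\lambda_c$ is nonzero and has a small numerator. By Proposition \ref{prop:exact}, every step of a $2$-path taken from a point of $[c,a]$ equals $r$. By Proposition \ref{prop:steps}, with $r-1$ in place of $r$, the $3$-path from $a$ has $r$ consecutive steps equal to $r-1$ inside $[a-3r^4,a]$. It thus visits every residue modulo $r$ in that interval. In particular it visits the residue of $c$, and so $\lambda_c>0$.

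A common denominator of the terms of $\lambda_c$ is
\[
(2^r+1)^{\lfloor(a-c)/r\rfloor+1}\prod_{x_k\geq c}(2^{t_k}+1),
\]
where the product runs along the $3$-path. Since $2^t+1\leq4^t$, this is at most $4^{a-c+r}\,4^{a-c+3r}$. As $0<\lambda_c\leq1$, the numerator $n_c$ of $\lambda_c$ satisfies
\[
1\leq n_c\leq2^{4(a-c)+8r}.
\]

Let $\ell$ be a prime factor of $Z_c$. If $\ell\mid2^t+1$, then $c\mid t$. Since $a<2c$, the only such $t$ in $[1,a]$ is $c$. Also $\ell>2c$, so for large $a$ it divides none of the denominators of the $w(x,b)$ that occur in $E$. Hence the term of index $c$ is the only term of \eqref{eq:expansion} whose denominator can contain $\ell$. It follows that $Z_c/\gcd(Z_c,n_c)$ divides $\den w(a,3)$. The $Z_c$ are pairwise coprime, so by \eqref{eq:Z}
\begin{align*}
\log\den v(3,a)&\geq\sum_{0.9a<c\leq a-3r^4}\bigl(\varphi(c)-4(a-c)-O(r)\bigr)\\
&=\Bigl(\frac{0.57}{\pi^2}-0.02-o(1)\Bigr)a^2 .
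\end{align*}
The constant $0.57/\pi^2-0.02=0.0377\ldots$ exceeds $1/30$, which completes the proof.
\end{proof}

\section{Conclusions}\label{section:conclusions}

When the probabilities are multiples of $1/m$, with $m\geq N^7$ prime, the largest possible length of the value of a generalized Pig game is $(N^3/2+O(N^2))\log m$. With three faces and probabilities of $O(\log N)$ bits, the table of exact values can have $\Theta(\mathbf{s}^2\log\mathbf{s})$ digits. No algorithm that writes this table as fractions can therefore be subquadratic in the number of states, in bit operations. For Piglet the longest value has $\Theta(N^2)$ digits.

Two questions about fixed dice remain open. Our lower bound for Piglet concerns states where one player needs three points, and we do not know whether $v(N,N)$ also has quadratic length. Nor do we know the order of growth for the classical Pig die, or whether any fixed die exceeds the order $N^2$.

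\end{document}
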